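\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[british]{babel}

\newcommand{\ar}[1]{\xrightarrow{#1}}
\newcommand{\war}[1]{\overset{#1}{\Longrightarrow}}
\newcommand{\lk}{\rightleftarrows}
\newcommand{\rn}[1]{\textnormal{\textsc{#1}}}
\newcommand{\lang}[1]{\mathcal{L}(#1)}
\newcommand{\RG}{\mathrm{RG}}
\newcommand{\mir}[1]{\overline{#1}}
\newcommand{\eqL}{\equiv_{\mathcal{L}}}

\title{A Finite and Complete Set of Language-Preserving Rules for All Bounded Petri Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complete Rules for Bounded Petri Nets}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Analysts and tools rewrite process models with local rules that leave the behaviour of a model unchanged.
A set of such rules is complete if it connects any two models that have the same behaviour.
For language equivalence, completeness is known for restricted classes of process models, such as certain process trees without duplicate activities, while already for regular expressions no finite set of equations is complete.
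In this paper, we give a finite set of local rules that is complete for all bounded Petri nets, with arbitrary duplicate labels and silent transitions.
This covers all sound workflow nets, and thus the nets of all process trees.
The rules have no behavioural side conditions and are correct in every net, and a subset of them is complete for weak bisimilarity.
Furthermore, we show that any finite complete set of local rules must pass through nets with arbitrarily many tokens in a place and through nets of superpolynomial size, and that no such set exists for unbounded nets.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

One business process can be described by many different models.
Discovery techniques introduce silent steps, modellers duplicate activities, and the same traces can be expressed by concurrency or by a choice between sequences.
The customary way to move between such models is to apply \emph{rules}, each of which replaces a small fragment of a model by another.
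Rules are attractive because an application can be verified by inspecting the fragment, without exploring a state space.

How much can be achieved in this way?
Leemans~\cite{leemans} asks of a set of language-preserving rules that it be correct, terminating, confluent, and complete for a class of models that is as large as possible.
The rules of~\cite{kais,leemans} are complete for a class of process trees in which no activity occurs twice and several nestings are excluded.
Larger classes, rules for duplicate activities, and a completeness result for rules on Petri nets are left open in~\cite{leemans}.
There is reason to expect that a general solution does not exist: with duplicates, process trees include the regular expressions, whose valid equations do not follow from any finite subset~\cite{redko,conway}.

In this paper, we show that on Petri nets a general solution does exist.
We give 17 rules such that
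\begin{quote}
\emph{two bounded Petri nets have the same language if and only if the rules transform one into the other.}
\end{quote}
There is no restriction on structure, labels or silent transitions.
The set is finite in the strict sense: it suffices to use finitely many fixed replacements, each changing a bounded number of nodes and arcs.
There is no induction principle and no auxiliary notation, and every intermediate model is an ordinary bounded net with the same language.

Our rules are applied in both directions, so unrestricted application does not terminate.
Instead, there is a terminating strategy whose result depends on the language only.
This strategy may enlarge a net considerably, and we prove that this cannot be avoided: no finite set of rules that never enlarge a net is complete.
Specifically, \emph{the contributions are}:
\begin{itemize}
\item A set of 14 rules that is correct for all nets and complete for weak bisimilarity of bounded nets (Theorem~\ref{thm:bisim});
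\item An extension by three mirrored rules that is complete for language equivalence of bounded nets (Theorem~\ref{thm:language});
\item A characterisation, by the same rules, of the workflow nets that can always complete, free-choice or not (Corollary~\ref{cor:complete});
\item Proofs that every finite complete set needs intermediate nets with arbitrarily large token bounds and of superpolynomial size, and that the result does not extend to unbounded nets (Section~\ref{sec:evaluation}).
\end{itemize}

Section~\ref{sec:relatedwork} discusses earlier work, Section~\ref{sec:preliminaries} fixes notation and Section~\ref{sec:rules} lists the rules.
In Section~\ref{sec:algorithm}, we explain the rules and prove their properties.
Section~\ref{sec:evaluation} evaluates how far the result could be improved, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:relatedwork}

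The classical Petri net rules of Berthelot~\cite{berthelot} and Murata~\cite{murata} preserve properties such as liveness and boundedness.
Completeness results concern subclasses: there are rules that reduce every well-formed free-choice net~\cite{deselesparza}, and every sound free-choice workflow net with its data flow~\cite{esparzahoffmann}, to a trivial net.
These rules do not preserve the language.
Language-preserving rules for nets were proposed in~\cite{pedro}, without a completeness result.
For process trees, the rules of~\cite{kais,leemans} are complete for the class mentioned above.
Unlike ours, those rules are designed to make models smaller in practice.

For regular expressions, Redko and Conway~\cite{redko,conway} showed that no finite set of equations is complete, by considering loops of prime length.
Sewell~\cite{sewell} proved corresponding results for finite-state processes.
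Our Theorem~\ref{thm:safe} adapts the idea of prime loops to nets.
Complete systems typically use infinitely many equations~\cite{krob} or inference rules for fixed points~\cite{salomaa,kozen,milner}; the recent axiomatisation of rational functions~\cite{bojanczyk} also uses infinite families of equations.

The closest result to ours is by Piedeleu and Zanasi~\cite{piedeleu}, who give a finite diagrammatic theory that is complete for language equivalence of finite automata.
Their derivations pass through diagrams with additional generators, which are not automata, and their models have no concurrency.
Petri nets are treated diagrammatically in~\cite{bonchi}, where completeness is obtained for the stateless part of the calculus.
To our knowledge, no finite complete set of local rules was known for language equivalence or weak bisimilarity of bounded nets, or even of safe nets.

We use several known ideas.
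The rules \rn{Name} and \rn{Slide} are analogues of Tietze transformations of presentations.
Lemma~\ref{lem:sum} derives a case of Berthelot's redundant places~\cite{berthelot}, and \rn{Fuse} and \rn{Copy} are variants of rules in~\cite{murata}.
The rule \rn{Colour} is one fixed instance of merging bisimilar places~\cite{autant}.
The last step of the completeness proof uses the Sch\"utzenberger covering of an automaton~\cite{sakarovitch}.

\section{Preliminaries}
\label{sec:preliminaries}

We fix an infinite set of places, an infinite set $\Sigma$ of activities, and symbols $\tau,\star\notin\Sigma$.
A \emph{marking} is a finite multiset of places, written as a sum; $0$ is the empty marking.
A \emph{transition} $\alpha\ar{x}\beta$ has two markings as its input and output \emph{sides}, and a label $x\in\Sigma\cup\{\tau\}$.
It is \emph{silent} if $x=\tau$, in which case we omit the label, and \emph{visible} otherwise.
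A \emph{link} $\gamma\lk\delta$ is the pair of silent transitions $\gamma\to\delta$ and $\delta\to\gamma$.

A \emph{net} consists of a finite multiset of transitions, an initial marking $m_I$ and a final marking $m_F$.
As in the short-circuiting of workflow nets~\cite{aalst}, we record the two markings as a pseudo-transition $m_F\ar{\star}m_I$, which however never fires.
Transitions and the pseudo-transition are called \emph{arrows}.
Thus, a net is a finite multiset of arrows of which exactly one is labelled $\star$.
Its places are those that occur in its arrows, and we identify nets up to a renaming of places.

A transition $\alpha\ar{x}\beta$ yields a \emph{step} $M\ar{x}M-\alpha+\beta$ whenever $\alpha\le M$.
We write $M\war{x}M'$ if $M'$ is reached from $M$ by zero or more silent steps and, if $x\neq\tau$, one step labelled $x$ among them.
The \emph{language} $\lang{N}$ consists of the sequences of activities along step sequences from $m_I$ to $m_F$.
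A net is \emph{bounded} if finitely many markings are reachable from $m_I$, and \emph{$k$-bounded} if none of them has more than $k$ tokens in a place; \emph{safe} means $1$-bounded.
The \emph{mirror} $\mir{N}$ is obtained by reversing all arrows, which exchanges $m_I$ and $m_F$ and reverses the language.
We call $N$ \emph{co-bounded} if $\mir N$ is bounded.

A relation $\mathcal R$ between markings is a \emph{weak bisimulation} between $N$ and $N'$ if $M\mathrel{\mathcal R}M'$ implies the following, and the same with the nets exchanged:
\begin{itemize}
\item if $M\ar{x}K$, then $M'\war{x}K'$ for some $K'$ with $K\mathrel{\mathcal R}K'$;
\item if $M=m_F$, then $M'\war{\tau}m'_F$ and $m_F\mathrel{\mathcal R}m'_F$.
\end{itemize}
We write $\approx$ for the largest weak bisimulation, and $N\approx N'$ if it relates the initial markings.
This is the usual weak bisimilarity, with the final marking made observable.
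It is an equivalence.
It preserves the language and the \emph{option to complete}, which is the property that $m_F$ can be reached from every reachable marking.

A \emph{workflow net} has a source place without incoming and a sink place without outgoing transitions, which form $m_I$ and $m_F$, and all its nodes lie on paths between these.
It is \emph{sound} if it has the option to complete and each transition can fire.
A workflow net with the option to complete is bounded~\cite{aalst}.
(Otherwise, two reachable markings satisfy $M<M'$, so a marking strictly above $m_F$ is reachable, and all its successors are strictly above $m_F$.)
Process trees are terms over activities and $\tau$ with operators such as choice $\times$, sequence $\rightarrow$, concurrency $\land$ and loop $\circlearrowleft$.
They translate to sound workflow nets with the same language~\cite{leemans}.

An \emph{automaton} is a net in which every side of every arrow is a single place, called a \emph{state}.
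The \emph{reachability graph} $\RG(N)$ of a bounded net is the automaton whose states are the reachable markings and $m_F$.
It has the arrow $m_F\ar{\star}m_I$ and, for each reachable marking and each transition enabled in it, one transition for the corresponding step.

\section{Transformation Rules for Petri Nets}
\label{sec:rules}

In the definitions below, $\alpha,\beta,\gamma,\delta,\iota,\omega$ are variables for markings, and $x,y$ are variables for labels, which differ from $\star$ unless stated otherwise.
All places that are written explicitly are \emph{private} to the rule.
For a sum $S$ of private places, $[S]$ abbreviates the arrow $\omega+S\ar{\star}\iota+S$.

A rule $L\Leftrightarrow R$ applies in both directions: a net that consists of the arrows of one side and of further arrows $C$ may be replaced by the net that consists of the other side and $C$.
The only condition is that the private places are distinct and occur neither in $C$ nor in the values of the variables.

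\begin{definition}[Naming]
\label{def:naming}
Let $\gamma,\delta\neq0$, and allow $x=\star$. Then:
\begin{align*}
&(\rn{Name}) & \emptyset \Leftrightarrow{}& z\lk\gamma\\
&(\rn{Sum}) & \emptyset \Leftrightarrow{}& \gamma\lk u+w,\ \ \delta\lk v+w\\
&(\rn{Slide}) & \gamma\lk\delta,\ \ \alpha+\gamma\ar{x}\beta \Leftrightarrow{}& \gamma\lk\delta,\ \ \alpha+\delta\ar{x}\beta\\
& & \gamma\lk\delta,\ \ \alpha\ar{x}\beta+\gamma \Leftrightarrow{}& \gamma\lk\delta,\ \ \alpha\ar{x}\beta+\delta
\end{align*}
\end{definition}

\begin{definition}[Redundant Steps]
\label{def:steps}
In \rn{Short}, one of $x,y$ is $\tau$ and $xy$ denotes the other.
In \rn{Fuse}, let $n\in\{1,2\}$ and $\gamma\ne0$, and allow $x_i=\star$. Then:
\begin{align*}
&(\rn{Idle}) & \emptyset \Leftrightarrow{}& \alpha\to\alpha\\
&(\rn{Copy}) & \alpha\ar{x}\beta \Leftrightarrow{}& \alpha\ar{x}\beta,\ \ \alpha\ar{x}\beta\\
&(\rn{Short}) & \alpha\ar{x}\beta,\ \ \beta\ar{y}\gamma \Leftrightarrow{}& \alpha\ar{x}\beta,\ \ \beta\ar{y}\gamma,\ \ \alpha\ar{xy}\gamma\\
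&(\rn{Fuse}) & (\alpha_i\ar{x_i}\beta_i+\gamma)_{i\le n} \Leftrightarrow{}& (\alpha_i\ar{x_i}\beta_i+z)_{i\le n},\ \ z\to\gamma
\end{align*}
\end{definition}

\begin{definition}[Locks]
\label{def:locks}
In \rn{Lock}, let $n\in\{0,1,2\}$.
In \rn{Triangle}, let $S=s_1+s_2+s_3$.
In \rn{Share}, let $n\in\{1,2\}$ and $m\in\{0,\ldots,4\}$.
Indices start at $1$. Then:
\begin{align*}
&(\rn{Lock}) && [0],\ \ (\alpha_i\ar{x_i}\beta_i)_{i\le n}\ \Leftrightarrow\ [s],\ \ (\alpha_i+s\ar{x_i}\beta_i+s)_{i\le n}\\[1mm]
&(\rn{Triangle}) && [S],\ \ (\alpha_i\lk S-s_i)_{i\le3}\ \Leftrightarrow\ [S+w],\ \ (\alpha_i\lk S-s_i+w)_{i\le3}\\[1mm]
&(\rn{Share}) && [0],\ \ (\alpha_i+\gamma_j\ar{x}\beta_i+\delta_j)_{i\le n,\,j\le m}\\
& && \quad\Leftrightarrow\ [s],\ \ (\alpha_i+s\lk t_i+u,\ \ \beta_i+s\lk t_i+v)_{i\le n},\\
& && \qquad\quad (u+\gamma_j\ar{x}v+\delta_j)_{j\le m}
\end{align*}
\end{definition}

\begin{definition}[Table Rules]
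\label{def:tables}
The rules \rn{Halve}, \rn{Pair}, \rn{Dead} and \rn{Colour} are given by Table~\ref{tbl:rules}.
Each row has a left and a right list of at most four \emph{alternatives} $S\to S'$ over private places.
A \emph{use} of a row is a triple $(\alpha,x,\beta)$, where $x=\star$ exactly if the row is marked $\star$.
It contributes to the left (right) side of the rule the arrow $\alpha+S\ar{x}\beta+S'$ for each left (right) alternative.
An application consists of one use of one $\star$-row of the rule, and at most one use of each of its other rows.
\end{definition}

\begin{table}[t]
\caption{The table rules. In \rn{Pair} and \rn{Dead}, each choice of indices is a separate row.
In \rn{Colour}, each choice of $i,j\in\{0,1\}$ is an alternative of the same row.}
\label{tbl:rules}
\centering
\small
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
rule & row & left & right\\
\midrule
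\rn{Halve} & inc & $0\to p$ & $e_0\to e_1$,\ \ $e_1\to e_0+p$\\
 & dec & $p\to0$ & $e_1\to e_0$,\ \ $e_0+p\to e_1$\\
 & skip & $0\to0$ & $e_0\to e_0$,\ \ $e_1\to e_1$\\
 & $\star$ & $0\to0$ & $e_0\to e_0$\\
\midrule
\rn{Pair} & $i,j,k,l\in\{0,1\}$ & $u_i+v_j\to u_k+v_l$ & $z_{ij}\to z_{kl}$\\
 & $\star$, $i,j,k,l\in\{0,1\}$ & $u_i+v_j\to u_k+v_l$ & $z_{ij}\to z_{kl}$\\
\midrule
\rn{Dead} & $i\in\{1,2\}$, $j\in\{0,1,2\}$ & $i\cdot z\to j\cdot z$ & (none)\\
 & $\star$, $i\in\{0,1\}$ & $i\cdot z\to0$ & $i\cdot z\to0$\\
\midrule
\rn{Colour} & load & $0\to r$ & $0\to r_0$\\
 & unload & $r\to0$ & $r_j\to0$\\
 & new & $0\to c$ & $0\to c_0$\\
 & drop & $c\to0$ & $c_i\to0$\\
 & cmp & $c+r\to c+b$ & $c_i+r_j\to c_{i\lor j}+b_{i\land j}$\\
 & set & $c+b\to c+r$ & $c_i+b_j\to c_i+r_{j\lor\neg i}$\\
 & back & $b\to r$ & $b_j\to r_j$\\
 & $\star$ & $0\to0$ & $0\to0$\\
\bottomrule
\end{tabular}
\end{table}

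\begin{definition}[Derivability]
The 14 rules above are the \emph{basic} rules.
We write $N\equiv N'$ if a sequence of applications of basic rules leads from $N$ to $N'$.
We write $N\eqL N'$ if the sequence may also use the mirrors of \rn{Fuse}, \rn{Dead} and \rn{Colour}, that is, these rules with all arrows reversed.
\end{definition}

Each of the other 11 rules is its own mirror.
Hence, $N\eqL N'$ implies $\mir{N}\eqL\mir{N'}$.

\section{Motivation \& Analysis}
\label{sec:algorithm}

We first explain the purpose of each group of rules.
Second, we prove that the rules are correct, finite and complete.

\subsection{Motivation}

\paragraph{Naming and Redundant Steps (Definitions~\ref{def:naming} and~\ref{def:steps}).}
\rn{Name} introduces a place that abbreviates a marking, and \rn{Slide} lets one arrow at a time use the abbreviation.
In this way, a place with many arcs can be hidden behind a link, after which a small rule can change it.
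The rules for redundant steps handle silent paths and parallel transitions.

\paragraph{Locks (Definition~\ref{def:locks}).}
Concurrency and interleaving have the same language, so we need to make a net sequential.
\rn{Lock} does so for two transitions, and \rn{Triangle} derives a common lock from three pairwise locks.
\rn{Share} lets two callers use one subroutine from $u$ to $v$, while $t_i$ remembers the caller.
It allows us to apply a table rule to any number of transitions.

\paragraph{Counters (Definition~\ref{def:tables}).}
A sequential net is a finite control with counters.
\rn{Halve} splits the least significant bit off a counter, and \rn{Pair} serves to move this bit into the control.
If the net is bounded, then eventually no counter is ever incremented, and \rn{Dead} removes the counters.
What remains is the reachability graph.

\paragraph{Unrolling Loops (Definition~\ref{def:tables}).}
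The main obstacle is to relate an automaton to an unrolled version of it, as a small rule cannot see a long cycle.
Our solution is to store the additional state of the unrolled automaton in a register of fixed structure, which holds many tokens of two colours.
The value of the register is the number of tokens in $r_1$.
No operation on the register can be blocked by a colour, so \rn{Colour} may forget the colours in any context.
Nevertheless, the surrounding net can make the register compute any function on a finite set, by a fixed sequence of operations and without reading the value.

For instance, we will construct sequences $P_k$ that map $0$ to $k$ and decrement every other value.
Then $P_3P_3P_0$ counts modulo three:
\[
0\mapsto3\mapsto2\mapsto1,\qquad 1\mapsto0\mapsto3\mapsto2,\qquad 2\mapsto1\mapsto0\mapsto0 .
\]
A larger modulus needs more tokens and a longer sequence, but the same rule.

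\subsection{Analysis}

After establishing correctness and finiteness, we prove completeness in four stages.
We derive versions of the rules for arbitrarily many arrows, transform each bounded net into its reachability graph, connect automata that fold onto one another, and finally connect all equivalent automata.

\paragraph{Correctness.}

\begin{lemma}
\label{lem:correct}
If $N\equiv N'$, then $N\approx N'$, and $N$ is bounded if and only if $N'$ is.
If $N\eqL N'$, then $\lang{N}=\lang{N'}$.
\end{lemma}
\begin{proof}
Consider one application of a basic rule, with left net $N$ and right net $N'$.
\begin{itemize}
\item \rn{Idle}, \rn{Copy}, \rn{Short}, \rn{Dead}: the nets have the same reachable markings, and the identity on these is a weak bisimulation.
For \rn{Dead}, this holds because $z$ is never marked.

\item \rn{Slide}: each version of a changed transition can be imitated by the other version and the link.
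Hence, the reachable markings coincide, and relating two markings if the link converts one into the other gives a weak bisimulation.
This also covers $x=\star$.

\item \rn{Lock}, \rn{Triangle}, \rn{Halve}, \rn{Pair}: there is a bijection from the reachable markings of $N'$ to those of $N$ that preserves and reflects steps and being initial or final.
For \rn{Lock}, it deletes $s$.
For \rn{Triangle}, it deletes $w$: in $N'$, the token counts satisfy $s_1+s_2+s_3=2w+1$, so $w$ is marked whenever two of the $s_i$ are.
For \rn{Halve}, it replaces $e_j+n\cdot p$ by $(2n+j)\cdot p$.
For \rn{Pair}, it replaces the single token $z_{ij}$ by $u_i+v_j$.

\item \rn{Name}, \rn{Fuse}, \rn{Sum}, \rn{Share}: we define a map $h$ from reachable markings of $N'$ to markings of $N$.
For \rn{Name} and \rn{Fuse}, $h$ replaces each $z$ by $\gamma$.
For \rn{Sum}, the token counts satisfy $w=u+v$, and $h$ replaces each $u+w$ by $\gamma$ and each $v+w$ by $\delta$.
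For \rn{Share}, the private part of a reachable marking is $s$, $t_i+u$ or $t_i+v$, which $h$ replaces by $0$, $\alpha_i$ or $\beta_i$, respectively.
For a marking $K$ of $N$, let $K^+$ be $K+s$ for \rn{Share} and $K$ otherwise.

The new links and $z\to\gamma$ do not change the value of $h$, and $h$ maps every other step to a step with the same label.
Conversely, $M\war{\tau}h(M)^+$ for all reachable $M$, and $K_1\ar{x}K_2$ in $N$ implies $K_1^+\war{x}K_2^+$ in $N'$.
As $h(m'_I)=m_I$ and $m'_F=m_F^+$, the graph of $h$ is a weak bisimulation.
Moreover, $h$ is finite-to-one and onto the reachable markings of $N$.

\item \rn{Colour}: let $h$ erase the indices of the private places.
It maps steps to steps.
Each row has an alternative for every choice of indices on its inputs, so every step from $h(M)$ is the image of a step from $M$.
The initial and final markings contain no private places.
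Again, the graph of $h$ is a weak bisimulation, and $h$ is finite-to-one and onto on reachable markings.
\end{itemize}
Thus, basic rules preserve the language.
So do their mirrors, as mirroring a net reverses its language.\qed
\end{proof}

\paragraph{Finiteness.}
The variables in the rules are only a convenience.
Call an application \emph{small} if the value of each marking variable has at most two elements, except for $\alpha$ and $\beta$ in \rn{Slide}, which stand for arcs that are neither inspected nor changed.
Up to these arcs and the names of places and activities, there are finitely many small instances of the rules.

\begin{lemma}
\label{lem:finite}
Every application of a rule can be replaced by a sequence of small applications of that rule, \rn{Name} and \rn{Slide}.
\end{lemma}
\begin{proof}
For each variable with a value $p_1+\cdots+p_k$, $k\ge3$, add links $z_2\lk p_1+p_2$ and $z_j\lk z_{j-1}+p_j$ for $3\le j\le k$ by \rn{Name}.
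In the arrows matched by the rule, slide along these links to replace the value by $z_k$ wherever the variable occurs.
The rule now has a small application with $z_k$ as the value.
Apply it, slide back, and remove the links.\qed
\end{proof}

\paragraph{Derived Rules.}
For a set $S$ of places, we say that a place $w\notin S$ is \emph{the sum of $S$} if on each side of each arrow, $w$ occurs as often as the places of $S$ together.

\begin{lemma}
\label{lem:sum}
The basic rules can add or remove a place that is the sum of a set $S$.
\end{lemma}
\begin{proof}
For $S=\emptyset$, nothing changes.
Let $S=\{p,q\}$, or let $S=\{p\}$ and $q$ be fresh.
Add $p\lk u+w$ and $q\lk v+w$ by \rn{Sum}.
In all other arrows, slide each $p$ to $u+w$ and each $q$ to $v+w$.
Now $p$ and $q$ occur in their links only, and \rn{Name} removes these.
Renaming $u,v$ to $p,q$ gives the required net.
For larger $S$, take $p\in S$, add the sum $w'$ of $S\setminus\{p\}$ by induction, add the sum of $\{w',p\}$, and remove $w'$ by induction.\qed
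\end{proof}

A place is a \emph{lock} for a set $T$ of transitions if it occurs once on both sides of the $\star$-arrow and of each transition in $T$, and nowhere else.

\begin{lemma}
\label{lem:lock}
The basic rules can add or remove a lock for any set $T$.
\end{lemma}
\begin{proof}
For $|T|\le2$, this is \rn{Lock}.
Otherwise, partition $T$ into non-empty sets $T_1,T_2,T_3$, and by induction add a lock $s_i$ for each $T\setminus T_i$.
With $S=s_1+s_2+s_3$, the transitions in $T_i$ have $S-s_i$ on both sides.
Add links $z_i\lk S-s_i$, and slide both sides of these transitions to $z_i$.
Now the $s_i$ occur only in the three links and in the $\star$-arrow, so \rn{Triangle} applies and adds $w$.
After sliding back and removing the links, $w$ is a lock for $T$.
Remove $s_1,s_2,s_3$ by induction.\qed
\end{proof}

\begin{lemma}
\label{lem:many}
An application of a table rule in which each non-$\star$ row has any number of silent uses can be replaced by applications of \rn{Share} and one ordinary application of the table rule, in the same direction.
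\end{lemma}
\begin{proof}
We use induction on the number of uses.
Suppose that a row has two uses $(\alpha_1,\tau,\beta_1)$ and $(\alpha_2,\tau,\beta_2)$.
Apply \rn{Share} to the left net, taking the left alternatives of the row as the $\gamma_j\to\delta_j$.
Do the same in the right net with the right alternatives.
In both nets, this adds the same links and the same place $s$, which avoid the private places of the table, and it replaces the two uses by the single use $(u,\tau,v)$.\qed
\end{proof}

\begin{lemma}
\label{lem:merge}
Let $z\neq q$ be states of an automaton.
In both of the following cases, the basic rules can delete the mentioned transitions between $z$ and $q$, and identify $z$ with $q$:
\begin{enumerate}
\item[(a)] there is a link $z\lk q$;
\item[(b)] $z$ has incoming and outgoing arrows, and all outgoing arrows are $z\to q$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), slide all other occurrences of $z$ to $q$ and apply \rn{Name}.
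For (b), keep one transition $z\to q$ by \rn{Copy}, and use induction on the number $k$ of incoming arrows.
For $k\le2$, apply \rn{Fuse}.
Otherwise, by the induction hypothesis read backwards, redirect $k-1$ of them to a fresh state $z'$ with $z'\to z$.
Eliminate $z$, which now has two incoming arrows, and then eliminate $z'$ by induction.\qed
\end{proof}

\paragraph{From Nets to Automata.}
A \emph{machine} is a net whose places are divided into \emph{control places} and \emph{counters}, such that each arrow has one of the forms
\[
q\ar{x}q',\qquad q\to q'+p,\qquad q+p\to q',
\]
where $q,q'$ are control places, $p$ is a counter, and $x$ may be $\star$.

Lemma~\ref{lem:many} requires silent uses, so we will temporarily separate visible labels from the control.
To \emph{wrap} a visible transition $q\ar{a}q'$ is to apply \rn{Share} with $n=m=1$ and $\gamma_1=\delta_1=0$.
This adds $s$ to both sides of the $\star$-arrow, and replaces the transition by
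\begin{equation}
\label{eq:wrap}
q+s\lk t+u,\qquad u\ar{a}v,\qquad q'+s\lk t+v .
\end{equation}

For a machine $K$ and a counter $p$, let $K^p$ be the machine with control places $q^0,q^1$ for each control place $q$ of $K$, in which
\begin{itemize}
\item $q\to q'+p$ is replaced by $q^0\to q'^1$ and $q^1\to q'^0+p$;
\item $q+p\to q'$ is replaced by $q^1\to q'^0$ and $q^0+p\to q'^1$;
\item every other transition has one copy with superscripts $0$ and one with superscripts $1$;
\item $q\ar{\star}q'$ is replaced by $q^0\ar{\star}q'^0$.
\end{itemize}
Replacing $q^j+n\cdot p$ by $q+(2n+j)\cdot p$ is an isomorphism from the state space of $K^p$ to that of $K$, which respects the initial and final markings.

\begin{lemma}
\label{lem:halve}
$K\equiv K^p$.
\end{lemma}
\begin{proof}
Wrap all visible transitions, and count the new places $t$ as control places.
Call all arrows other than the transitions $u\ar{a}v$ \emph{control arrows}.
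Each of them is silent or labelled $\star$, and has exactly one control place on each side.

Apply \rn{Halve} to all control arrows by Lemma~\ref{lem:many}, using the row skip for the transitions that do not involve $p$.
Now each side of a control arrow contains exactly one control place and exactly one of $e_0,e_1$.
We next replace each such pair $q+e_j$ by a single place $q^j$.

Fix a control place $q$.
By Lemma~\ref{lem:sum}, add the sum $u_1$ of $\{q\}$, the sum $u_0$ of the other control places, and the sums $v_0$ of $\{e_0\}$ and $v_1$ of $\{e_1\}$.
Apply \rn{Pair} to all control arrows by Lemma~\ref{lem:many}.
The resulting place $z_{1j}$ occurs on a side exactly if $q+e_j$ does; we call it $q^j$.
The place $z_{0j}$ occurs exactly if $e_j$ does and $q$ does not.
After doing this for every $q$, each old control place, each $e_j$ and each $z_{0j}$ is the sum of a set of places $q^j$.
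Remove them by Lemma~\ref{lem:sum}.

The net now equals $K^p$, except that each wrapped transition has become
\[
q^j+s\lk t^j+u,\qquad u\ar{a}v,\qquad q'^j+s\lk t^j+v\qquad(j=0,1),
\]
with a single transition $u\ar{a}v$ and with $s$ in the $\star$-arrow.
This is the right side of \rn{Share} with $n=2$ and $m=1$, which turns it into $q^0\ar{a}q'^0$ and $q^1\ar{a}q'^1$.\qed
\end{proof}

\begin{lemma}
\label{lem:siphon}
Let $S$ be a set of initially unmarked places of a machine, such that every transition with an output in $S$ has an input in $S$.
Then the basic rules can delete all transitions with an input in $S$.
\end{lemma}
\begin{proof}
For each visible transition $q\ar{a}q''$ with $q\in S$, use \rn{Fuse} to split it into $q\ar{a}q'$ and $q'\to q''$ with $q'$ fresh.
Wrap $q\ar{a}q'$ as in~\eqref{eq:wrap}, and add $q'$ and $t$ to $S$.
The assumption on $S$ still holds.
Every transition with an input in $S$ is now silent, and has at most two inputs and at most two outputs in $S$.
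These transitions include $q'\to q''$ and the links of~\eqref{eq:wrap}.

Add the sum $z$ of $S$ by Lemma~\ref{lem:sum}.
It occurs in these transitions only, and possibly once in the final marking.
Delete the transitions by \rn{Dead} and Lemma~\ref{lem:many}, and remove $z$, which is still the sum of $S$.
Of each wrapped transition, only $u\ar{a}v$ and the place $s$ in the $\star$-arrow remain.
Delete the former by \rn{Dead}, with $u$ in the role of $z$, and the latter by \rn{Lock} with $n=0$.\qed
\end{proof}

\begin{theorem}
\label{thm:rg}
For every bounded net $N$, it holds that $N\equiv\RG(N)$.
\end{theorem}
\begin{proof}
First, we turn $N$ into a machine.
Add a lock $s$ for all transitions by Lemma~\ref{lem:lock}.
For each side $s+p_1+\cdots+p_k$ of each arrow, add fresh places $q_1,\ldots,q_k$ with links $q_j\lk q_{j-1}+p_j$, where $q_0=s$, and slide that side to $q_k$.
The result is a machine $K$ whose counters are the places of $N$.

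Let $\mu(s)=0$ and $\mu(q_j)=p_1+\cdots+p_j$.
A marking $M$ of $N$ is represented in $K$ by the markings $q+M-\mu(q)$ with $\mu(q)\le M$.
The steps of the new links connect these representatives in a tree with root $s+M$.
Each transition of $N$ that is enabled in $M$ contributes exactly one further step, from a representative of $M$ to a representative of its successor.
The initial and final markings of $K$ represent those of $N$.
Hence, $K$ is bounded, and contracting the trees by Lemma~\ref{lem:merge}(a) shows that $\RG(K)\equiv\RG(N)$.

Second, we eliminate the counters.
Choose $n$ such that all counters of $K$ stay below $2^n$, and apply Lemma~\ref{lem:halve} $n$ times to each counter.
This gives a machine $K'\equiv K$ with $\RG(K')=\RG(K)$, in which every reachable marking is a single control place.
Let $S$ be the set of places of $K'$ that are never marked.
A transition without an input in $S$ has a reachable marking as its input side.
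It can therefore fire, and has no output in $S$.
Thus, Lemma~\ref{lem:siphon} applies, and it leaves exactly $\RG(K')$.
Altogether, $N\equiv K\equiv K'\equiv\RG(K')=\RG(K)\equiv\RG(N)$.\qed
\end{proof}

\paragraph{Folding Automata.}
A \emph{folding} from an automaton $A$ to an automaton $B$ is a map $h$ between their states such that
\begin{itemize}
\item $h$ maps the initial state to the initial state, and the final state, but no other state, to the final state;
\item for each state $q$ and each $x\in\Sigma\cup\{\tau\}$, $h$ maps the set of $x$-successors of $q$ onto the set of $x$-successors of $h(q)$.
\end{itemize}
The next lemma takes the place of an induction principle.

\begin{lemma}
\label{lem:fold}
If there is a folding from $A$ to $B$, then $A\equiv B$.
\end{lemma}
We prove this by building a net that behaves as $A$ when its register is coloured, and as $B$ when it is not.
\begin{proof}
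\emph{Matching transitions.}
Let $h$ be the folding, let $d$ be the number of states of $A$, and let $f$ be the final state of $B$.
Write the states in $h^{-1}(q)$ as pairs $(q,v)$ with $0\le v<d$, such that the final state is $(f,0)$.
By \rn{Copy}, remove all duplicate transitions from $A$ and $B$.
For a transition $q\ar{x}q'$ of $B$ and a state $(q,v)$, there are now between $1$ and $d$ transitions of the form $(q,v)\ar{x}(q',v')$.
By \rn{Copy}, make this number exactly $d$, give each transition of $B$ exactly $d$ copies, and match them up.

Each transition $e$ of $B$, say $q\ar{x}q'$, then has a function $\varphi_e$ on $\{0,\ldots,d-1\}$ such that the transition matched with $e$ at $(q,v)$ is $(q,v)\ar{x}(q',\varphi_e(v))$.
These are all transitions of $A$.
For the $\star$-arrow $e$ of $B$, let $\varphi_e(0)$ be the number of the initial state of $A$.
All values that remain unspecified are set to $0$.

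\emph{Programs.}
Let $m=2d$.
A \emph{program} is a sequence of rows of \rn{Colour}; it is executed by firing one right alternative of each row in turn.
We say that the register \emph{holds} $v$ if the private places contain exactly $v\cdot r_1+(m-v)\cdot r_0$.
For $0\le k\le m$, let
\[
P_k=\text{new}\;\text{cmp}^m\;\text{set}^k\;\text{back}^{m-k}\;\text{drop}.
\]
Suppose that the register holds $v$.
The row cmp preserves the total number of tokens with index $1$, and accumulates in $c$ the disjunction of the indices that it sees.
So if $v>0$, then after $\text{cmp}^m$ the private tokens are $c_1+(v-1)\cdot b_1+(m-v+1)\cdot b_0$, and the remaining rows change no index.
If $v=0$, they are $c_0+m\cdot b_0$, and each set turns one index into $1$.
Hence, no execution of $P_k$ gets stuck, and every execution ends with the register holding $v-1$ if $v>0$, and $k$ if $v=0$.

For an arrow $e$ of $B$, let $k_v=\varphi_e(v)+d-1-v$, and consider $P_{k_0}P_{k_1}\cdots P_{k_{d-1}}$.
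Starting from $v<d$, the first $v$ factors lower the value to $0$, and the next factor sets it to $k_v$.
Each of the remaining $d-1-v$ factors finds a positive value and decrements it.
Thus, every execution ends with the register holding $\varphi_e(v)$.
The \emph{program of $e$} is this sequence, preceded by $\text{load}^m$ if $e$ leaves $f$, and followed by $\text{unload}^m$ if $e$ enters $f$.

\emph{Two nets.}
Replace each arrow $q\ar{x}q'$ of $B$, including the $\star$-arrow, as follows.
If its program has length $n$, take fresh places $\ell_0,\ldots,\ell_{n-1}$ and let $\ell_n=q'$.
Insert the arrow $q\ar{x}\ell_0$ and, for $1\le j\le n$, the use $(\ell_{j-1},\tau,\ell_j)$ of the $j$th row of the program.
Let $X$ be the net obtained with the right alternatives, and $Y$ the net obtained with the left alternatives.
By Lemma~\ref{lem:many}, $X\equiv Y$.

In both nets, exactly one token lies on the states of $B$ and the places $\ell_j$.
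Its position determines the numbers of tokens in $r$, $b$ and $c$, indices ignored: at $f$ there are none, at other states of $B$ there are $m$ tokens in $r$, and inside a program the numbers follow from the preceding rows.
Firing a transition forwards or backwards preserves this property.
Hence, $X$ and $Y$ are bounded and co-bounded.

\emph{Their reachability graphs.}
Call a reachable marking of $X$ \emph{inner} if it marks one of the fresh places $\ell_j$.
Identify the state $(q,v)$ of $A$ with the marking in which $q$ is marked and the register holds $v$, or is empty if $q=f$.
By the analysis of the programs, the reachable markings that are not inner are exactly the reachable states of $A$.
Moreover, all executions of the rest of a program from an inner marking end in the same marking, which is the target of the matched arrow of $A$.

Process the inner markings by increasing distance to the end of their program.
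When a marking is processed, all its outgoing arrows are silent and lead to that target, so Lemma~\ref{lem:merge}(b) eliminates it.
This shows that $\RG(X)\equiv\RG(A)$.
In the same way, $\RG(Y)\equiv\RG(B)$.
By Theorem~\ref{thm:rg},
\[
A\equiv\RG(A)\equiv\RG(X)\equiv X\equiv Y\equiv\RG(Y)\equiv\RG(B)\equiv B .
\]
\qed
\end{proof}

\paragraph{Completeness.}
To \emph{saturate} an automaton is to add a transition $q\ar{x}q'$ whenever $q\war{x}q'$.
This can be done by \rn{Idle} and \rn{Short}, by induction on the length of the path.

\begin{theorem}
\label{thm:bisim}
For bounded nets $N_1$ and $N_2$, it holds that $N_1\approx N_2$ if and only if $N_1\equiv N_2$.
\end{theorem}
\begin{proof}
One direction is Lemma~\ref{lem:correct}.
For the other, let $N_1\approx N_2$.
For $j=1,2$, transform $N_j$ into $\RG(N_j)$, with final state $f_j$.
Add a link $g_j\lk f_j$ by \rn{Name}.
If $f_j$ is also the initial state, make $g_j$ the initial state by \rn{Slide}.
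Saturate, and call the result $A_j$.

By Lemma~\ref{lem:correct}, $A_1\approx A_2$.
Because of the link, $g_j\approx f_j$.
Furthermore, $f_1\approx f_2$.
If one of these states is reachable, this follows from the definition of weak bisimulation.
Otherwise, the transitions from $f_j$ and $g_j$ are silent and stay within $\{f_j,g_j\}$, so $\{f_1,g_1\}\times\{f_2,g_2\}$ is a weak bisimulation.

Let $A$ be the automaton on the pairs $(q_1,q_2)$ with $q_1\approx q_2$ in which both or neither of the components are final.
It has a transition $(q_1,q_2)\ar{x}(q_1',q_2')$ whenever $q_j\ar{x}q_j'$ for both $j$.
Its initial and final states are the pairs of initial and of final states.

We claim that the first projection is a folding.
Let $(q_1,q_2)$ be a state and $q_1\ar{x}q_1'$.
By saturation, there is a transition $q_2\ar{x}q_2'$ with $q_1'\approx q_2'$.
If $q_1'=f_1$, then $q_2'\war{\tau}f_2$, so we may take $q_2'=f_2$.
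If $q_1'\ne f_1$ and $q_2'=f_2$, we may take $g_2$ instead.
In all cases, $(q_1',q_2')$ is an $x$-successor in $A$, and the other conditions of a folding hold by construction.
By symmetry and Lemma~\ref{lem:fold}, $A_1\equiv A\equiv A_2$.\qed
\end{proof}

\begin{theorem}
\label{thm:language}
For bounded nets $N_1$ and $N_2$, it holds that $\lang{N_1}=\lang{N_2}$ if and only if $N_1\eqL N_2$.
In that case, there is a derivation that consists of small applications and visits bounded nets only.
\end{theorem}
\begin{proof}
One direction is Lemma~\ref{lem:correct}.
For the other, we transform a bounded net $N$ into an automaton that depends on $L=\lang{N}$ only.

\emph{Preparation.}
Transform $N$ into $G=\RG(N)$.
Mirroring the derivation of $\mir{G}\equiv\RG(\mir{G})$ transforms $G$ into the mirror of $\RG(\mir{G})$.
If $L=\emptyset$, the result is a $\star$-arrow between two distinct states and nothing else, and we are done.
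Otherwise, the result is an automaton in which each state lies on a path from the initial to the final state.

Apply \rn{Fuse} to the $\star$-arrow to obtain a fresh initial state $i$, and saturate.
Then apply the mirror of \rn{Fuse} to the $\star$-arrow to obtain a fresh final state $f$, which is entered by one silent transition.
Call this automaton $A$.
For the moment, write $\#$ for the label of the transition into $f$, and read $\tau$ and $\#$ as ordinary letters.
By saturation, $A$ then accepts
\[
W=\{w\# \mid w\in(\Sigma\cup\{\tau\})^+ \text{ and erasing each $\tau$ from $w$ gives a word of } L\}.
\]

\emph{Determinisation.}
Let $D$ be the subset automaton of $A$, restricted to the non-empty sets that are reachable from $\{i\}$.
The only such set that contains $f$ is $\{f\}$, which we take as the final state.
Let $E$ be the automaton on the pairs $(q,Z)$, where $Z$ is a state of $D$ and $q\in Z$, with initial state $(i,\{i\})$ and final state $(f,\{f\})$.
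It has a transition $(q,Z)\ar{x}(q',Z')$ whenever $q\ar{x}q'$ in $A$ and $Z\ar{x}Z'$ in $D$.

The first projection is a folding from $E$ to $A$, as each $x$-successor of $q\in Z$ belongs to the $x$-successor of $Z$.
The second projection is a folding from $\mir{E}$ to $\mir{D}$.
Indeed, if $Z\ar{x}Z'$ and $q'\in Z'$, then $q\ar{x}q'$ for some $q\in Z$, and only $(i,\{i\})$ is mapped to $\{i\}$.

\emph{Minimisation.}
Let $D_L$ be the minimal deterministic automaton of $W$, without a rejecting sink.
Its states are the non-empty residuals of $W$, and its only final state is $\{\epsilon\}$.
Every state of $D$ accepts some word, so mapping it to the language that it accepts is a folding from $D$ to $D_L$.

The three maps remain foldings when $\#$ is changed back to $\tau$.
Lemma~\ref{lem:fold} gives $A\equiv E$, $\mir E\equiv\mir D$ and $D\equiv D_L$.
Hence, $N\eqL A\equiv E\eqL D\equiv D_L$.

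\emph{Intermediate nets.}
The parts of the derivation that use basic rules stay bounded by Lemma~\ref{lem:correct}.
Apart from one step between automata, the other parts are mirrors of derivations from Theorem~\ref{thm:rg}, applied to an automaton, and from Lemma~\ref{lem:fold}.
It suffices to show that these derivations stay co-bounded.

Rules that are their own mirror preserve co-boundedness by Lemma~\ref{lem:correct}.
So does \rn{Fuse}: replacing $z$ by $\gamma$ maps the reachable markings of the one mirror finite-to-one onto those of the other.
The derivation of Theorem~\ref{thm:rg} does not use \rn{Colour} and uses \rn{Dead} only to delete transitions, so it stays co-bounded if it starts from a co-bounded net.
In Lemma~\ref{lem:fold}, it starts from automata, $X$ and $Y$, which are co-bounded.
The only step not yet covered is the application of \rn{Colour}, whose two nets arise from $X$ and $Y$ by \rn{Share}.
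Finally, Lemma~\ref{lem:finite} makes all applications small, and its additional steps preserve boundedness.\qed
\end{proof}

All constructions in these proofs are effective.
They form a terminating strategy for applying the rules, and its result is the same for all nets with the same language.
As sound workflow nets are bounded, we obtain:

\begin{corollary}
Two sound workflow nets, and in particular the nets of two arbitrary process trees, have the same language if and only if the rules transform one into the other.
\end{corollary}

On the level of nets, this covers the four pairs of trees that~\cite{leemans} leaves to future work, such as $\times(\rightarrow(a,b),\rightarrow(b,a))$ and $\land(a,b)$.
If labels are ignored, the basic rules also characterise the main condition of soundness.

\begin{corollary}
\label{cor:complete}
Let $N$ be a workflow net in which all transitions have been made silent.
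Then $N$ has the option to complete if and only if $N\equiv N_0$, where $N_0$ is the net with one place, marked initially and finally, and no transitions.
\end{corollary}
\begin{proof}
If $N$ has the option to complete, it is bounded, and relating all its reachable markings to the marking of $N_0$ is a weak bisimulation.
So Theorem~\ref{thm:bisim} applies.
The converse follows from Lemma~\ref{lem:correct}.\qed
\end{proof}

\section{Evaluation}
\label{sec:evaluation}

Our derivations pass through reachability graphs, so we evaluate the rules analytically and not by experiment.
Theorem~\ref{thm:language} has three apparent drawbacks: intermediate nets carry many tokens, intermediate nets are large, and unbounded nets are excluded.
We show that no other choice of rules removes any of these.

\paragraph{Number of Tokens.}
For this result, we allow a much wider notion of rule.
A pair of nets $N,N'$ is a \emph{$c$-local step} if some of their transitions can be matched one-to-one such that:
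\begin{itemize}
\item each net has at most $c$ unmatched transitions;
\item matched transitions have the same label, and have the same sides outside one set of at most $c$ \emph{exceptional} places;
\item the nets have the same language, however the matched pairs are relabelled.
\end{itemize}
This includes every application of a language-preserving rule in the format of Section~\ref{sec:rules} with at most $c$ transitions on each side.
It also includes, for instance, the removal of a redundant place with any number of arcs.

For a prime $p$, consider the process trees
\[
T=\ {\circlearrowleft}(\tau,a),\qquad
T_p=\ {\rightarrow}\big({\circlearrowleft}(\tau,{\rightarrow}(\underbrace{a,\ldots,a}_{p})),\ \underbrace{{\times}(\tau,a),\ldots,{\times}(\tau,a)}_{p-1}\big).
\]
Both have the language $a^*$, and their usual translations are automata, and thus safe.

\begin{theorem}
\label{thm:safe}
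If $p>(k+1)^{3c}$, then no sequence of $c$-local steps through $k$-bounded nets leads from the net of $T$ to the net of $T_p$.
\end{theorem}
\begin{proof}
Call a net \emph{irregular} if it has a firing sequence $uwv$ from $m_I$ to $m_F$ in which $w$ starts and ends in the same marking, and the number $\ell$ of visible firings in $w$ is not divisible by $p$.
The net of $T$ is irregular and the net of $T_p$ is not.
We show that a $c$-local step from an irregular net $N$ to a $k$-bounded net $N'$ makes $N'$ irregular.

Relabel the matched pairs with distinct fresh activities, and let $U,W,V$ be the resulting sequences of activities of $u,w,v$.
Let $n=(k+1)^{3c}$.
The relabelled $N$ accepts $UW^nV$, hence so does the relabelled $N'$.
Cut an accepting firing sequence of $N'$ accordingly into $u'w_1\cdots w_nv'$, and let $M_j$ be the marking after $u'w_1\cdots w_j$.
Each $w_j$ fires each matched transition as often as $w$ does, and has as many firings of visible unmatched transitions as $w$.
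So under the original labels, $w_j$ has $\ell$ visible firings.

The effect of $w$ on the marking is zero.
Therefore, outside the exceptional places, the effect of $w_j$ is a linear combination of the effects of the at most $2c$ unmatched transitions of $N$ and $N'$.
Thus, $M_0,\ldots,M_n$ lie in an affine space of dimension at most $3c$.
Such a space projects injectively to some set of at most $3c$ coordinates, so it contains at most $n$ markings with entries in $\{0,\ldots,k\}$.
Hence, $M_i=M_j$ for some $i<j$.
The cycle $w_{i+1}\cdots w_j$ has $(j-i)\ell$ visible firings, which the prime $p$ does not divide, as $j-i\le n<p$.\qed
\end{proof}

In particular, no finite set of local rules can be complete while staying within safe nets.
The many tokens of the register in Lemma~\ref{lem:fold} are necessary, even to compare two sequential process trees over one activity.

\paragraph{Size of the Nets.}
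In the two remaining results, rules have the format of Section~\ref{sec:rules}.

\begin{proposition}
No finite set of language-preserving rules connects the nets of all pairs of language-equivalent process trees through nets of size polynomial in the two trees.
\end{proposition}
\begin{proof}
Otherwise, equivalence of trees over $\times$, $\rightarrow$, $\land$ and $\circlearrowleft$, whose nets have linear size, could be decided by guessing one application after another in polynomial space.
By Savitch's theorem, it would be in PSPACE.
However, equivalence of regular expressions with interleaving is EXPSPACE-complete~\cite{mayer}, and such an expression with a non-empty language can be written as a tree of this kind of linear size, using ${\circlearrowleft}(\tau,E)$ for $E^*$.
This contradicts the space hierarchy theorem.\qed
\end{proof}

Consequently, a finite set of rules that never enlarge a net cannot reduce the nets of all equivalent process trees to a common normal form.

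\paragraph{Unbounded Nets.}

\begin{proposition}
No finite set of language-preserving rules is complete for all nets.
\end{proposition}
\begin{proof}
Membership of a word in the language of a net reduces to reachability, which is decidable~\cite{mayr}, so inequivalence is semi-decidable.
A finite complete set would make equivalence semi-decidable as well.
However, language equivalence of labelled nets is undecidable~\cite{hack}.\qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Local rules are the standard means to change a process model while keeping its behaviour, yet their completeness was known for restricted classes of models only.
We showed that a finite set of such rules accounts for every language equivalence between bounded Petri nets, and that a subset accounts for every weak bisimilarity.
The main ingredients are a derivation of the reachability graph by local steps, and a register of fixed structure that replaces the infinitely many identities needed for regular expressions.
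We also showed that any complete set has to leave the safe nets and has to enlarge models.

Several questions remain.
We made no attempt to minimise the number of rules.
Our intermediate nets are bounded but need not be sound workflow nets, and it is open whether they can be kept sound.
It is also open whether a finite set of directed rules, necessarily enlarging some nets, can be complete as well as terminating and confluent under every order of application.
Finally, as each step can be checked syntactically, derivations could serve as certificates for model simplification tools, which raises the question which simplifications have short derivations.

\begin{thebibliography}{99}

\bibitem{aalst} van der Aalst, W.M.P.: Verification of workflow nets. In: Application and Theory of Petri Nets. LNCS, vol. 1248 (1997)

\bibitem{autant} Autant, C., Schnoebelen, Ph.: Place bisimulations in Petri nets. In: Application and Theory of Petri Nets. LNCS, vol. 616 (1992)

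\bibitem{berthelot} Berthelot, G.: Checking properties of nets using transformations. In: Advances in Petri Nets 1985. LNCS, vol. 222 (1986)

\bibitem{bojanczyk} Boja\'nczyk, M., Lewandowski, K., Michno, K.: The equational theory of rational string-to-string functions. Proc. ACM Program. Lang. 11(POPL) (2027), arXiv:2611.34324

\bibitem{bonchi} Bonchi, F., Holland, J., Piedeleu, R., Soboci\'nski, P., Zanasi, F.: Diagrammatic algebra: from linear to concurrent systems. Proc. ACM Program. Lang. 3(POPL) (2019)

\bibitem{conway} Conway, J.H.: Regular Algebra and Finite Machines. Chapman and Hall (1971)

\bibitem{deselesparza} Desel, J., Esparza, J.: Free Choice Petri Nets. Cambridge University Press (1995)

\bibitem{esparzahoffmann} Esparza, J., Hoffmann, P.: Reduction rules for colored workflow nets. In: FASE (2016), arXiv:1601.01928

\bibitem{hack} Hack, M.: Decidability Questions for Petri Nets. Ph.D. thesis, MIT (1976)

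\bibitem{kozen} Kozen, D.: A completeness theorem for Kleene algebras and the algebra of regular events. Inf. Comput. 110(2) (1994)

\bibitem{krob} Krob, D.: Complete systems of B-rational identities. Theor. Comput. Sci. 89(2) (1991)

\bibitem{leemans} Leemans, S.J.J.: Language-preserving reduction rules for block-structured workflow nets (2022), arXiv:2203.10410

\bibitem{kais} Leemans, S.J.J., Fahland, D.: Information-preserving abstractions of event data in process mining. Knowl. Inf. Syst. 62 (2020)

\bibitem{mayer} Mayer, A.J., Stockmeyer, L.J.: The complexity of word problems -- this time with interleaving. Inf. Comput. 115(2) (1994)

\bibitem{mayr} Mayr, E.W.: An algorithm for the general Petri net reachability problem. SIAM J. Comput. 13(3) (1984)

\bibitem{milner} Milner, R.: A complete axiomatisation for observational congruence of finite-state behaviours. Inf. Comput. 81(2) (1989)

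\bibitem{murata} Murata, T.: Petri nets: Properties, analysis and applications. Proc. IEEE 77(4) (1989)

\bibitem{piedeleu} Piedeleu, R., Zanasi, F.: A finite axiomatisation of finite-state automata using string diagrams. Log. Methods Comput. Sci. 19(1) (2023), arXiv:2211.16484

\bibitem{redko} Redko, V.N.: On defining relations for the algebra of regular events. Ukrain. Mat. Zh. 16 (1964), in Russian

\bibitem{sakarovitch} Sakarovitch, J.: A construction on finite automata that has remained hidden. Theor. Comput. Sci. 204 (1998)

\bibitem{salomaa} Salomaa, A.: Two complete axiom systems for the algebra of regular events. J. ACM 13(1) (1966)

\bibitem{pedro} de San Pedro, J., Cortadella, J.: Discovering duplicate tasks in transition systems for the simplification of process models. In: BPM (2016)

\bibitem{sewell} Sewell, P.: Nonaxiomatisability of equivalences over finite state processes. Ann. Pure Appl. Logic 90 (1997)

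\end{thebibliography}
\end{document}
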